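# Secrecy and Evidence under Synchrony or Perfect Recall: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Halpern and O'Neill's theorem relating secrecy to evidence. The theorem concerns probabilistic systems in which each agent first makes a nondeterministic choice from a countable set, and it assumes that the system is synchronous or that the observer has perfect recall. It says that the other agents' choices are secret, under all admissible priors, iff they have no effect on the likelihood of the observer's observations. The proof consists of one use of Bayes' rule and the remark that not every observation can favor the same hypothesis. It also yields the accompanying characterization of probabilistic noninterference for countable sets of protocols. We use "no evidence" in the sense of the original proof, and show that the theorem fails under the weaker wording of the original definition.

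## 1 Introduction

Since Shannon [1949] there have been two ways to say that an observer learns nothing about a secret. One speaks of *beliefs*: what she sees does not change her probability for the secret. The other speaks of *likelihoods*: the secret does not change the probability of what she sees. For a cipher, Bayes' rule shows that the two agree.

Halpern and O'Neill [2003] develop both ideas for agents who interact over time. Their belief condition, *run-based probabilistic secrecy*, asks that the observer have the same posterior in all of her local states. Their likelihood condition is that she *obtain no evidence*. Their principal result on systems that combine probability and nondeterminism, Theorem 4.13, says that the conditions are equivalent if the system is synchronous or the observer has perfect recall. Their account of the probabilistic noninterference of Gray and Syverson [1998] rests on it. Shannon's argument alone does not prove this theorem. An agent passes through many states in one run, so her observations overlap, and her posteriors can all agree with one another while differing from her prior.

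The original proof handles this by translating both conditions into statements about independence. We compare two hypotheses directly. Under secrecy, if one observation is more likely under the first hypothesis than under the second, then so is every observation. But the observations made at time 0 form a partition, so their likelihoods sum to 1 under both hypotheses. This argument needs neither of the two lemmas behind the original proof, and it quotes no other result. It shows that testing a single prior of full support suffices. In synchronous systems it also applies directly to synchronous secrecy, which removes a third auxiliary result from the treatment of noninterference.

One point about the statement needs care. Halpern and O'Neill's displayed definition of "no evidence" ignores likelihoods that are zero, whereas their explanation of the definition and their proof both include them. We include them too. With the displayed wording one direction of the theorem is false, and we identify exactly what must be added to make it true.

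Section 2 recalls the model, and Section 3 states the results. Section 4 compares the argument with earlier ones and applies it to noninterference, and Section 5 concludes. Appendix A contains two examples and Appendix B the proofs for Section 3. References to Halpern and O'Neill's numbering and wording are to the arXiv version of their paper.

## 2 Observations and Adversarial Systems

The model is that of Halpern and O'Neill, who build on Fagin, Halpern, Moses, and Vardi [1995]. A *system* $\mathcal R$ is a set of runs. A run $r$ specifies a local state $r_j(m)$ for each agent $j$ and time $m=0,1,2,\ldots$. The system is *synchronous* if $r_j(m)=r'_j(m')$ always implies $m=m'$. Agent $j$ has *perfect recall* if $r_j(m)=r'_j(m')$ implies that the sequences $r_j(0),\ldots,r_j(m)$ and $r'_j(0),\ldots,r'_j(m')$ agree once consecutive repetitions are removed.

What $j$ knows about the run at the point $(r,m)$ is that it belongs to
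$$E_j(r,m)=\{r'\in\mathcal R:\ r'_j(m')=r_j(m)\text{ for some }m'\}.$$
We call this set a *time-$m$ observation of $j$*. Halpern and O'Neill write it as $\mathcal R(\mathcal K_j(r,m))$. We fix an observer $i$, and an unqualified "observation" means an observation of $i$.

Each agent makes an initial choice, such as an input or a protocol. Let $x$ range over the choices of $i$, and let $y$ and $z$ range over the tuples of choices of the other agents. Write $A_x$ for the set of runs in which $i$ chooses $x$, and $B_y$ for the set of runs in which the others choose $y$. The sets $D_{xy}=A_x\cap B_y$ are the *cells*. An *adversarial probability system determined by the initial choices*, or *adversarial system* for short, satisfies the following conditions.

- There are countably many cells, and each cell $D_{xy}$ carries a $\sigma$-algebra and a probability measure $\mu_{xy}$. We abbreviate $\mu_{xy}(U\cap D_{xy})$ to $\mu_{xy}(U)$.
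- If an observation of any agent meets a cell, the intersection is measurable and has positive probability in that cell.
- Each agent knows her own choice. In particular, each observation of $i$ is contained in a single $A_x$.

The choices themselves have no probabilities until we supply a prior. Call a probability measure $\mu$ on the $\sigma$-algebra generated by those of the cells *admissible* if

- **(M1)** $\mu(\,\cdot\mid D_{xy})=\mu_{xy}$ whenever $\mu(D_{xy})>0$;
- **(M2)** every observation of every agent meets a cell of positive $\mu$-measure; and
- **(M3)** $\mu(D_{xy})=\mu(A_x)\,\mu(B_y)$ for all $x$ and $y$.

These measures make up Halpern and O'Neill's set $\mathcal M_i^{\mathit{INIT}}(\Delta)$. By (M1) and (M2), they give every observation positive probability. An admissible measure has *full support* if it gives every cell positive probability.

## 3 Secrecy and Evidence

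### 3.1 Defining the Two Conditions

Secrecy says that the observer's opinion about the other agents' choices is the same whatever she sees.

**Definition 3.1:** An admissible measure $\mu$ satisfies *secrecy* if $\mu(B_y\mid E)=\mu(B_y\mid F)$ for all $y$ and all observations $E$ and $F$. In a synchronous system, $\mu$ satisfies *synchronous secrecy* if this holds whenever $E$ and $F$ are observations made at the same time. ∎

Secrecy for all admissible $\mu$ is what Halpern and O'Neill call generalized run-based probabilistic $f_{i^-}$-secrecy. Indeed, their function $f_{i^-}$ extracts the other agents' choices, so the runs on which it takes the value $y$ form the set $B_y$. Similarly, the probability that $i$ assigns to this value at $(r,m)$ in their standard probability system is $\mu(B_y\mid E_i(r,m))$. Thus synchronous secrecy is their probabilistic synchronous $f_{i^-}$-secrecy.

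The second condition involves no prior. Say that an observation $E\subseteq A_x$ *favors $y$ over $z$* if $\mu_{xy}(E)>\mu_{xz}(E)$.

**Definition 3.2:** Agent $i$ *obtains no evidence* if no observation favors any $y$ over any $z$. That is, $\mu_{xy}(E)=\mu_{xz}(E)$ for all $x,y,z$ and all observations $E\subseteq A_x$. ∎

This compares all cells compatible with $i$'s own choice. That is how Halpern and O'Neill explain their Definition 4.12, and it is the equality that their proof assumes in one direction and establishes in the other. Their displayed definition requires the equality only when $E$ meets both $D_{xy}$ and $D_{xz}$. We call that version the *restricted condition* and return to it below.

### 3.2 Characterizing Secrecy

We can now state Halpern and O'Neill's Theorem 4.13.

**Theorem 3.3:** *Suppose that an adversarial system is synchronous or that $i$ has perfect recall in it. Then $i$ obtains no evidence iff every admissible measure satisfies secrecy.*

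The hypothesis is used only to ensure that $i$ cannot later enter an initial state other than the one in which she started. Her time-0 observations are therefore disjoint. Some such hypothesis is needed: in Example A.2 secrecy holds, and yet every observation favors the same choice.

The proof gives two further statements.

**Corollary 3.4:** *Under the hypotheses of Theorem 3.3, let $\mu$ be any one admissible measure of full support.*

*(a) Agent $i$ obtains no evidence iff $\mu$ satisfies secrecy.*

*(b) If the system is synchronous, then $i$ obtains no evidence iff $\mu$ satisfies synchronous secrecy, iff every admissible measure does.*

The restricted condition cannot replace Definition 3.2 in these results, since it holds vacuously for an observer who is simply told the secret (Example A.1). What it lacks is possibilistic secrecy, the requirement that the observer never rule out a choice of the other agents.

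**Corollary 3.5:** *Under the hypotheses of Theorem 3.3, every admissible measure satisfies secrecy iff the restricted condition holds and every observation meets every set $B_y$.*

## 4 Related Work

### 4.1 Secrecy and Independence

The closest argument is Halpern and O'Neill's own, which is the only earlier proof of Theorem 3.3 that we know. It uses two lemmas. Their Lemma C.1, attributed to Gill, van der Laan, and Robins, converts equal conditional probabilities on a partition into conditional independence. Their Lemma C.2 obtains a partition under perfect recall by introducing a domination relation on information sets and selecting the undominated ones.

For the forward direction they apply Lemma C.1 and the symmetry of conditional independence. For the converse they obtain a partition and apply Lemma C.1 again. They then extend independence from the partition to all observations, and recover the likelihoods by a chain-rule calculation.

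Our proof derives no independence statement in the converse direction. It tracks only the sign of $\mu_{xy}(E)-\mu_{xz}(E)$. The domination relation also disappears, because the time-0 observations serve under both hypotheses. We keep two of their ideas: mixing the cell measures to get a prior of full support, and using a partition into observations, which in the synchronous case they too take at a fixed time.

The remaining ingredients are classical. Our forward direction is the Bayes calculation of Shannon [1949]. The equivalence of equal likelihoods and independence also appears in work on anonymity [Bhargava and Palamidessi 2005; Garcia, van Rossum, and Sokolova 2007, Lemma 4]. Those results compare the posterior with the prior, so the difficulty shown in Example A.2 does not arise for them. That the outcomes of an experiment cannot all favor one hypothesis is a familiar consequence of countable additivity; see Kadane, Schervish, and Seidenfeld [1996].

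### 4.2 Secrecy and Probabilistic Noninterference

Halpern and O'Neill model the setting of Gray and Syverson [1998] as follows. A low agent $L$ and a high agent $H$ choose probabilistic protocols $x$ and $y$ from countable sets. They then exchange inputs and outputs with a probabilistic machine, in lockstep and over finite alphabets. Each pair of protocols determines a measure $\mu_{xy}$ on traces. An agent's local state consists of her protocol and her own input/output history. *Probabilistic noninterference* holds if, for each $x$, the probability of each finite history of $L$ does not depend on $y$.

To meet the positivity requirement of Section 2, we omit from each cell the traces that have a prefix of probability zero. These form a countable union of null sets, so no probability changes. The result is an adversarial system, and we take $L$ as the observer. The following is Halpern and O'Neill's Theorem 6.11.

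**Theorem 4.1:** *In this system, the following are equivalent:*

*(a) probabilistic noninterference holds;*

*(b) $L$ obtains no evidence;*

*(c) every admissible measure satisfies secrecy;*

*(d) every admissible measure satisfies synchronous secrecy.*

**Proof:** The observations contained in $A_x$ correspond to the finite histories of $L$ that occur with protocol $x$. Every other history has probability zero for all $y$. So (a) and (b) say the same thing. The length of a history determines the time, so the system is synchronous, and Theorem 3.3 and Corollary 3.4(b) give the remaining equivalences. ∎

The original proof obtains (d) from Halpern and O'Neill's Proposition 4.8, which uses perfect recall to compare beliefs held at different times. No such comparison is needed here.

## 5 Conclusion

Secrecy forces all observations to rank the hypotheses in the same way. Synchrony or perfect recall supplies a partition into observations, and this forces the ranking to be a tie. These two facts account for the evidence theorem and for the characterization of probabilistic noninterference.

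We have not revisited Halpern and O'Neill's syntactic characterizations or their analogue of the theorem for plausibility measures. Our argument adds strict inequalities between real numbers, and that step need not be valid in a general plausibility domain.

## A Examples of Systems

In both examples there are two agents. The observer $i$ has only one possible choice, and the other agent chooses a bit $y$, so the cells are $B_0$ and $B_1$.

**Example A.1:** Let $B_y$ consist of a single run $r^y$, in which both agents have local state $(y,m)$ at time $m$. The system is synchronous, and both agents have perfect recall. The observations are $\{r^0\}$ and $\{r^1\}$. Each meets only one cell, so the restricted condition holds. However, the uniform measure $\mu$ is admissible, and $\mu(B_0\mid\{r^0\})=1$ while $\mu(B_0\mid\{r^1\})=0$. Thus the restricted condition does not imply secrecy. ∎

**Example A.2:** Let the other agent's local state always be her bit. There are three runs, in which $i$ passes through the following states:

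- $r^0$: $s,t,t,t,\ldots$
- $r^1$: $s,s,s,s,\ldots$
- $r^2$: $t,t,t,t,\ldots$

Let $B_0=\{r^0\}$, and let $B_1=\{r^1,r^2\}$ with the uniform measure. The system is not synchronous, and $i$ does not have perfect recall. Her observations are $\{r^0,r^1\}$ and $\{r^0,r^2\}$. Each has likelihood $1$ in $B_0$ and $1/2$ in $B_1$, so both favor $0$ over $1$. Yet if $\mu$ is admissible and $\mu(B_0)=q$, both give $B_0$ the posterior probability $2q/(1+q)$. Thus every admissible measure satisfies secrecy, although $i$ obtains evidence. ∎

## B Proofs for Section 3

**Theorem 3.3:** *Suppose that an adversarial system is synchronous or that $i$ has perfect recall in it. Then $i$ obtains no evidence iff every admissible measure satisfies secrecy.*

**Proof:** Let $\mu$ be admissible and let $E\subseteq A_x$ be an observation. Then $E\cap B_y=E\cap D_{xy}$. This set has measure $\mu(D_{xy})\,\mu_{xy}(E)$, by (M1), or trivially if the cell is null. So (M3) gives Bayes' rule in the form
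$$\mu(B_y\mid E)=c_E\,\mu_{xy}(E)\,\mu(B_y),\qquad\text{where } c_E=\frac{\mu(A_x)}{\mu(E)}>0. \tag{1}$$

If $i$ obtains no evidence, the factor $c_E\,\mu_{xy}(E)$ does not depend on $y$. Summing (1) over $y$ shows that it equals $1$. Hence $\mu(B_y\mid E)=\mu(B_y)$ for every $E$, and secrecy holds.

For the converse, choose strictly positive distributions $p$ and $q$ on the countable ranges of $x$ and $y$, and let $\mu=\sum_{x,y}p(x)q(y)\mu_{xy}$. This measure satisfies (M1) and gives $D_{xy}$ probability $p(x)q(y)>0$, so it is admissible and has full support. Fix $x$, $y$, and $z$. By (1), an observation $E\subseteq A_x$ favors $y$ over $z$ iff
$$\frac{\mu(B_y\mid E)}{\mu(B_y)}>\frac{\mu(B_z\mid E)}{\mu(B_z)}. \tag{2}$$
By secrecy, neither side of (2) depends on $E$. So if one observation in $A_x$ favors $y$ over $z$, all of them do.

Now $r'_i(m)=r_i(0)$ implies $r'_i(0)=r_i(0)$. Under synchrony this holds because $m=0$, and under perfect recall because the two sequences of states have the same first entry. Thus $E_i(r,0)=\{r':r'_i(0)=r_i(0)\}$, and the time-0 observations contained in $A_x$ form a partition $\mathcal P$ of $A_x$. Its members have positive $\mu$-measure, so it is countable. If they all favored $y$ over $z$, we would have
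$$1=\sum_{E\in\mathcal P}\mu_{xy}(E)>\sum_{E\in\mathcal P}\mu_{xz}(E)=1. \tag{3}$$
Hence no observation in $A_x$ favors $y$ over $z$. ∎

**Proof of Corollary 3.4:** The proof of the converse used only that $\mu$ is admissible, has full support, and satisfies secrecy. This gives (a).

For (b), if $i$ obtains no evidence, then every admissible measure satisfies secrecy, and hence synchronous secrecy. Conversely, suppose that $\mu$ satisfies synchronous secrecy and that some time-$m$ observation in $A_x$ favors $y$ over $z$. By (2), all time-$m$ observations in $A_x$ do. Synchrony gives $E_i(r,m)=\{r':r'_i(m)=r_i(m)\}$, so these observations partition $A_x$. Taking them as $\mathcal P$ gives the contradiction (3). ∎

**Proof of Corollary 3.5:** If every observation meets every $B_y$, then each observation $E\subseteq A_x$ meets every $D_{xy}$, and the restricted condition coincides with Definition 3.2. By Theorem 3.3, it remains to show that if $i$ obtains no evidence, then every observation meets every $B_y$. An observation $E\subseteq A_x$ is nonempty, so it meets some $D_{xz}$. Then $\mu_{xy}(E)=\mu_{xz}(E)>0$ for every $y$, so $E$ meets $B_y$. ∎
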